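# State and Parameter Estimation from Element-wise Jacobian Bounds: A Sharp Factor of Two for Polynomially Many Model Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear observers are often designed from element-wise Jacobian bounds and otherwise use the model only by evaluating it. This paper determines how far such designs can be extended. The bounds are said to have margin $\lambda$ if they still certify exponential detectability of the state and the parameters after each interval is stretched about its midpoint by the factor $\lambda$. For every $\lambda\in[1,2)$, there are $n$-state systems with one unknown parameter, margin $\lambda$, and dimension-independent constants on which every estimator needs $\exp(\Omega(n))$ model evaluations. For $\lambda<10/9$, this happens with only two outputs. Conversely, suppose that the trajectory stays in a known cube and that the model and the bounds are Lipschitz in time. For each fixed $\lambda>2$, a deterministic estimator then attains accuracy $\varepsilon$ with a number of evaluations polynomial in the dimension, $1/\varepsilon$, and the constants of the problem. At $\lambda=2$ the count remains polynomial, with a degree that depends on those constants. Computation between evaluations is not counted.

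## I. Introduction

When only part of the state is measured and some parameters are unknown, an estimator has to rely on a model of the plant. A large nonlinear model cannot be examined over its whole domain. It is therefore common to summarize the model by an interval for each entry of its Jacobian, to compute gains from these intervals, and to evaluate the model online at a few points.

Observers based on the circle criterion, multiplier matrices, and the mean value theorem follow this pattern [2]–[4]. Ogri, Bell, and Kamalapurkar [1] combine such an observer with concurrent learning to estimate states and parameters without prescribing the form of the output matrix. Taghavifar and Delgado Aguilar [5] recently gave a related design for one-sided Lipschitz systems. These methods require a linear matrix inequality (LMI) to be feasible. Ben-Tal and Nemirovski [6] showed that a tractable relaxation of the Lyapunov inequality for an interval matrix loses at most a factor $\pi/2$ in interval width. Their result compares two LMIs and does not limit other estimators.

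Moving horizon estimation works under incremental detectability [7], [8], but it requires the solution of a nonconvex optimization problem. Supervisory observers [9] and global reconstruction methods [10] sample the unknowns on grids whose size grows exponentially with their number. This raises the question of whether a better LMI, additional injection terms, or a different architecture could extend [1] to all Jacobian bounds that certify detectability, without such a search.

Evaluation counts have been studied for fixed point problems. They are exponential for general Lipschitz maps [11] and polynomial for contractions in $\ell_\infty$ [12] and in $\ell_p$ [13]. Neither result answers the question, since the first assumes no detectability and a detectable plant need not be contracting.

This paper shows that the extension is impossible and that the unavoidable loss in interval width is exactly a factor of two. If the bounds certify detectability after their widths are doubled, then polynomially many evaluations suffice for fixed regularity and detectability constants (Theorem 1 and Corollary 1). For every smaller factor, exponentially many can be necessary (Theorem 2). The estimator that proves the upper bound performs exponential computation between evaluations, so its role is to show that the factor is sharp.

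The upper bound repeatedly halves a finite set of candidates, as in [12]. Its evaluation points are beacons in the sense of Kleinberg, Slivkins, and Wexler [14]. They showed that most pairs of points can be joined through a few beacons with stretch 3 in any metric, and with stretch near 1 in metrics of bounded doubling dimension. The new ingredient is stretch $2+\tau$ in $\ell_1$, with a polynomial beacon count that does not depend on the dimension. The lower bound hides a feature of the model from the estimator, a technique that goes back to [15]. The difficulty here is to do so while *every* plant that obeys the bounds remains detectable.

Section II states the problem, Section III selects the evaluation points, and Section IV constructs the estimator. Section V analyzes it, Section VI proves the lower bound, and Section VII concludes.

## II. Problem Formulation

As in [1], consider
$$\dot x=Y(x)\theta+f_0(x)+g(x)u,\qquad y=Cx,\tag{1}$$
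with state $x\in\mathbb R^n$, unknown constant parameter $\theta\in\mathbb R^p$, known input $u$, and output $y\in\mathbb R^q$. With $\xi=(x,\theta)$, $d=n+p$, and $\bar C=[C\ \ 0]$, the system becomes
$$\dot\xi=F(t,\xi),\qquad y=\bar C\xi .$$
Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbf 1$ is the vector of ones. Absolute values and inequalities of arrays are element-wise.

**Assumption 1.** The trajectory stays in $\mathcal X=[-2,2]^d$. On $\mathcal X$, the function $F$ is continuously differentiable in $\xi$ and satisfies known bounds
$$K_1(t)\le \frac{\partial F}{\partial \xi}(t,\xi)\le K_2(t).$$
Let $A=(K_1+K_2)/2$ and $\Delta=(K_2-K_1)/2$. A known constant $M\ge1$ bounds $\|F\|$ on $\mathcal X$, the norms $\|\,|A|+\Delta\|$ and $\|C\|$, and the Lipschitz constants of $F$, $A$, and $\Delta$ with respect to $t$.

**Remark 1.** The columns associated with $x$ are bounds of the kind assumed in [1], and those associated with $\theta$ bound the entries of $Y$. Any bounded box can be rescaled to $\mathcal X$. Time dependence lets the bounds reflect excitation by known signals.

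The mean value theorem gives
$$|F(t,a)-F(t,z)-A(t)(a-z)|\le\Delta(t)|a-z|,\qquad a,z\in\mathcal X.\tag{2}$$

**Definition 1.** The bounds have *margin* $\lambda\ge1$, with constants $\Gamma\ge1$ and $\alpha\in(0,1]$, if the following holds for every $\eta\ge0$ and every interval $[t',t'']$. Each absolutely continuous function $e$ on this interval with
$$|\dot e-Ae|\le\lambda\Delta|e|+\eta\mathbf 1\ \ \text{a.e.},\qquad \|\bar Ce\|\le\eta\tag{3}$$
satisfies
$$\|e(t'')\|\le\Gamma\big(\exp(-\alpha(t''-t'))\|e(t')\|+\eta\big).\tag{4}$$

By (2), margin 1 implies exponential incremental detectability [7] of every plant that obeys the bounds. Margin $\lambda$ requires the same certificate for the intervals $[A-\lambda\Delta,A+\lambda\Delta]$, and it implies every smaller margin. No particular form of Lyapunov function is assumed.

**Definition 2.** An *estimator* is given $K_1,K_2,C$, the constants above, and the input and output signals. Its only other access to the model is through *evaluations* of $F$ at points that it chooses adaptively. It may perform arbitrary computation.

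The objective is to find the margins for which $\xi$ can be estimated with polynomially many evaluations.

## III. Selection of Evaluation Points

Each row of the right side of (2) is a weighted $\ell_1$ distance $\delta(a,z)$. If two possible states $a,a'$ are compared through an evaluation at $z$, the resulting uncertainty is $\delta(a,z)+\delta(z,a')$ instead of $\delta(a,a')$. The next lemma controls this loss.

**Lemma 1.** Let $\delta(a,a')=\sum_k\omega_k|(a)_k-(a')_k|$ with $\omega_k\ge0$. Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$, and let $\tau,\kappa\in(0,1]$. There is a set $Z\subset\operatorname{supp}\mu$ with
$$|Z|\le\Big(\frac{2}{\tau\kappa}\Big)^{b},\qquad b=c_0\tau^{-2}\log\frac2\tau,$$
where $c_0$ is an absolute constant, such that independent $a,a'\sim\mu$ satisfy
$$\min_{z\in Z}\big[\delta(a,z)+\delta(z,a')\big]\le(2+\tau)\,\delta(a,a')\tag{5}$$
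with probability at least $1-\kappa$.

*Proof.* Put $\nu=\tau/20$ and $N=\lceil 3/(\nu\kappa)\rceil$. The set $Z$ is drawn at random, independently of $a,a'$.

*Step 1: projection.* Fix a number $\underline a$ below all coordinates of all points of the support. The map $\psi(a)=(\sqrt{\omega_k}\,1_{[\underline a,(a)_k]})_k$ into $L^2(\mathbb R)^d$ satisfies $\delta(a,a')=\|\psi(a)-\psi(a')\|_2^2$. This gives the classical negative type inequality [16]: for two lists of $r$ points,
$$\sum_{i,j}\delta(a_i,a_j)+\sum_{i,j}\delta(a'_i,a'_j)\le2\sum_{i,j}\delta(a_i,a'_j).\tag{6}$$
Indeed, the difference of the two sides is $2\|\sum_i\psi(a_i)-\sum_i\psi(a'_i)\|_2^2$.

As in the Johnson–Lindenstrauss lemma [17], compose $\psi$ with a Gaussian linear map from the span of $\psi(\operatorname{supp}\mu)$ to $\mathbb R^D$, where $D=\lceil72\nu^{-2}\log(2N^3)\rceil$. Denote the suitably scaled composition by $\pi$, and call a pair *faithful* if
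$$\delta(a,a')\le\|\pi(a)-\pi(a')\|_2^2\le(1+\nu)\delta(a,a').$$
The bound $\mathbb P(|\chi_D^2/D-1|>s)\le2\exp(-Ds^2/8)$ with $s=\nu/3$ shows that each fixed pair is unfaithful with probability at most $N^{-3}$. By averaging, fix $\pi$ so that a pair drawn from $\mu\times\mu$ is unfaithful with probability at most $N^{-3}$.

*Step 2: a first sample.* Let $Z_0$ consist of $N$ independent samples of $\mu$. Define
$$\varrho(a)=\min_{z\in Z_0}\|\pi(a)-\pi(z)\|_2,\qquad \ell=\|\pi(a)-\pi(a')\|_2 .$$
Since $a'$ and the samples are exchangeable, $\mathbb P(\varrho(a)>\ell)\le1/(N+1)$. The same holds for $a'$. Outside an event of probability at most $3/N$, therefore, $\varrho(a),\varrho(a')\le\ell$ and the pairs $(a,a')$, $(a,z)$, $(a',z)$ are faithful for all $z\in Z_0$.

If in addition $\varrho(a)\le\ell/2$, some $z\in Z_0$ has $\delta(a,z)\le\ell^2/4\le\delta(a,a')/2$. The triangle inequality then gives (5). The case $\varrho(a')\le\ell/2$ is the same. It remains to treat
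$$\ell/2<\varrho(a)\le\ell,\qquad \ell/2<\varrho(a')\le\ell.\tag{7}$$

*Step 3: cells.* Given $Z_0$, say that a point has level $j\in\mathbb Z$ if $2^{j-1}<\varrho\le2^j$ there. The points of level $j$ project into $N$ balls of radius $2^j$. By the volume bound for covering numbers, they can be partitioned into at most $N_1=N(1+8/\nu)^D$ cells whose projections have diameter at most $\nu2^{j-1}$. The points with $\varrho=0$ form one further cell.

Call a cell *heavy* if its mass is at least $1/(NN_1)$. Under (7), the levels of $a$ and $a'$ differ by at most one. The cells that are not heavy in any three levels have total mass at most $3/N$. Hence the probability that (7) holds and $a$ or $a'$ lies outside the heavy cells is at most $6/N$.

For every cell, draw $N$ independent points from $\mu$ conditioned on that cell. Let $Z$ consist of $Z_0$ and the points drawn in heavy cells. Then $|Z|\le N+N^2N_1$, which gives the asserted size.

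*Step 4: two cells.* Under (7), the cells of $a$ and $a'$ have projected diameter at most $\nu\ell$, so they are distinct. Whenever the two cells are distinct, let $a_1,\dots,a_N$ and $a'_1,\dots,a'_N$ be their samples, and put $a_0=a$ and $a'_0=a'$. Given $Z_0$ and the two cells, these are two independent lists of independent, identically distributed points.

Each cross pair $(a_i,a'_j)$ has the same conditional law as $(a,a')$. Thus some cross pair is unfaithful with probability at most $(N+1)^2N^{-3}\le2/N$. If all are faithful and (7) holds, then
$$R:=\max_{i,j}\delta(a_i,a'_j)\le(1+2\nu)^2\ell^2\le(1+2\nu)^2(1+\nu)\,\delta(a,a').$$

Call an entry of either list *isolated* if its distance from every other entry of that list exceeds $(1+\nu)R$. If both lists contain $r\ge2$ isolated entries, then (6) gives $(r-1)(1+\nu)<r$. Hence one of the lists has at most $1+1/\nu$ isolated entries. Since $R$ is invariant under permutations of each list, exchangeability gives
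$$\mathbb P(a_0\text{ and }a'_0\text{ are both isolated})\le\frac{1+1/\nu}{N+1}\le\frac2{\nu N}.$$

Outside the exceptional events above, one of $a_0,a_0'$ is not isolated. Its list then contains a point $z\in Z$ with
$$\delta(a,z)+\delta(z,a')\le(2+\nu)R\le(2+13\nu)\,\delta(a,a'),$$
which implies (5). The total failure probability is at most $(11+2/\nu)/N\le\kappa$. Some realization of $Z$ does at least as well as this average. ∎

## IV. State and Parameter Estimator Design

The estimator keeps a finite set of candidate trajectories and discards those that contradict an evaluation. Given $\varepsilon\in(0,1]$, set
$$\sigma=\frac{\varepsilon}{100M\Gamma^2},\qquad h=\frac{\sigma}{4M^2},\qquad J=2\Big\lceil\frac{\log(1/\sigma)}{\alpha h}\Big\rceil,\qquad T=Jh,\qquad t_j=jh.$$
Write $A_j=A(t_j)$ and $\Delta_j=\Delta(t_j)$, and let $\mathcal G=h^2\mathbb Z^d\cap\mathcal X$.

For a sequence $a=(a_0,\dots,a_J)$, let $s_j(a)=(a_{j+1}-a_j)/h$. A *candidate* is a sequence in $\mathcal G$ with
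$$\|\bar Ca_j-y(t_j)\|\le\sigma\quad(j\le J),\qquad \|s_j(a)\|\le2M\quad(j<J).$$
It *passes* the evaluation at $(t_j,z)$, where $j<J$ and $z\in\mathcal X$, if
$$|s_j(a)-F(t_j,z)-A_j(a_j-z)|\le\Delta_j|a_j-z|+\sigma\mathbf 1.\tag{8}$$
If both $a$ and $a'$ pass, subtraction gives
$$|s_j(a-a')-A_j(a_j-a'_j)|\le\Delta_j|a_j-z|+\Delta_j|z-a'_j|+2\sigma\mathbf 1.\tag{9}$$

**Lemma 2.** Suppose that Assumption 1 holds and the bounds have margin $\lambda\in[1,3]$.

(a) Let $a^*_j$ be $\xi(t_j)$ rounded toward zero to $\mathcal G$. Then $a^*$ is a candidate and passes every evaluation.

(b) Let $e$ be the difference of two candidates, and let $\chi\ge0$. If
$$|s_j(e)-A_je_j|\le\lambda\Delta_j|e_j|+\chi\mathbf 1\qquad(j_0\le j<j_1)$$
and $j_1-j_0\ge J/2$, then $\|e_{j_1}\|\le\Gamma(\chi+12\sigma)$.

*Proof.* (a) The function $t\mapsto F(t,\xi(t))$ is Lipschitz with constant $2M^2$, and the rounding errors are at most $h^2$. Therefore
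$$\|s_j(a^*)-F(t_j,a^*_j)\|\le 2h+M^2h+Mh^2\le\sigma .$$
This gives $\|s_j(a^*)\|\le2M$ and, together with (2), the inequality (8). The output error is at most $Mh^2\le\sigma$.

(b) Interpolate $e$ linearly. On $[t_j,t_{j+1}]$ it satisfies $\|e(t)\|\le4$, $\|e(t)-e_j\|\le4Mh$, and $\|\bar Ce(t)\|\le2\sigma$. Each of $Ae$ and $\Delta|e|$ thus differs from its value at $t_j$ by at most $4M^2h+4Mh\le2\sigma$. Since $\lambda\le3$, condition (3) holds with $\eta=\chi+8\sigma$. Now apply (4) and use $\exp(-\alpha T/2)\le\sigma$. ∎

For a row index $i\le d$ and a time index $j<J$, define $\delta_{ij}(z,z')=(\Delta_j|z-z'|)_i$.

**Algorithm 1** (parameter $\tau\in(0,1]$).

1. Let $\mathcal S$ be the set of all candidates.
2. For each $(i,j)$, find by exhaustive search a set $Z_{ij}$ as in Lemma 1. Use the distance $\delta_{ij}$, the law of $a_j$ for uniform $a\in\mathcal S$, and $\kappa=1/(4dJ)$.
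3. Call $(a,a')\in\mathcal S\times\mathcal S$ *covered* if, for every $(i,j)$, the points $a_j,a'_j$ satisfy (5) with $\delta_{ij}$ and $Z_{ij}$.
4. Evaluate $F(t_j,z)$ for all $i,j$ and all $z\in Z_{ij}$. Remove from $\mathcal S$ every candidate that fails (8).
5. If both members of a covered pair $(a,a')$ remain, return $\hat\xi=a_J$. Otherwise go to step 2.

## V. Convergence Analysis

The following theorem bounds both the estimation error and the number of evaluations.

**Theorem 1.** Suppose that Assumption 1 holds and the bounds have margin $2+\tau$, where $\tau\in(0,1]$. Then Algorithm 1 terminates with $\|\hat\xi-\xi(T)\|\le\varepsilon$ after at most
$$\Big(\frac{2dM\Gamma}{\alpha\tau\varepsilon}\Big)^{c_1\tau^{-2}\log(2/\tau)}$$
evaluations, where $c_1$ is an absolute constant.

*Proof.* By Lemma 1 and a union bound, at most $|\mathcal S|^2/4$ ordered pairs are uncovered in any round. If the algorithm does not stop, every pair of survivors is uncovered, so at most $|\mathcal S|/2$ candidates survive.

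By Lemma 2(a), $a^*$ always survives. There are at most $(5h^{-2})^{d(J+1)}$ candidates, so there are at most $1+d(J+1)\log_2(5h^{-2})$ rounds. Each round uses at most $dJ(8dJ/\tau)^b$ evaluations. Substituting $h$ and $J$ gives the stated count.

Let $(a,a')$ be the covered pair at termination. For each $(i,j)$, choose $z_{ij}\in Z_{ij}$ attaining the minimum in (5). Row $i$ of (9), with $z=z_{ij}$, shows that $a-a'$ satisfies the hypothesis of Lemma 2(b) with $\chi=2\sigma$ at every index. Hence
$$\|a_j-a'_j\|\le14\Gamma\sigma\qquad(j\ge J/2).$$
For $J/2\le j<J$, inequality (5) then yields
$$\delta_{ij}(a_j,z_{ij})\le3\delta_{ij}(a_j,a'_j)\le42M\Gamma\sigma .$$

The candidate $a^*$ passes the same evaluations. Row $i$ of (9) for the pair $(a,a^*)$ and the triangle inequality give
$$\big|s_j(a-a^*)-A_j(a_j-a^*_j)\big|_i\le\delta_{ij}(a_j,a^*_j)+2\delta_{ij}(a_j,z_{ij})+2\sigma .$$
Apply Lemma 2(b) from $J/2$ to $J$, with $\chi=84M\Gamma\sigma+2\sigma$, to obtain $\|a_J-a^*_J\|\le98M\Gamma^2\sigma$. Adding the rounding error $h^2\le\sigma$ completes the proof. ∎

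**Corollary 1.** Under Assumption 1 and margin 2, accuracy $\varepsilon$ is attained with at most $(2d/\varepsilon)^{c_2}$ evaluations, where $c_2$ depends only on $M,\Gamma,\alpha$.

*Proof.* Let $\tau=1/(8M\Gamma^2)$ and $T_0=\alpha^{-1}\log(4\Gamma)$. Suppose that $e$ satisfies (3) with $\lambda=2+\tau$. Let $E$ be the maximum of $\|e\|$ on an interval that starts at $t'$ and has length at most $T_0$.

On that interval, $e$ satisfies (3) with $\lambda=2$ and with $\eta+\tau ME$ in place of $\eta$. By (4), $E\le2\Gamma(\|e(t')\|+\eta)$. For an interval of full length, a second use of (4) gives
$$\|e(t'+T_0)\|\le\tfrac12\|e(t')\|+2\Gamma\eta .$$
Iteration shows that the bounds have margin $2+\tau$, with constants depending only on $\Gamma$ and $\alpha$. Theorem 1 now applies. ∎

**Remark 2.** Theorem 1 uses the hypotheses only on $[0,T]$, so a finite record suffices. If exponentially many evaluations are allowed, margin 1 is enough. Indeed, evaluate $F$ on all of $\mathcal G$ at each $t_j$, which takes at most $J(5h^{-2})^d$ evaluations. For any survivor $a$, apply (9) to $(a,a^*)$ with $z=a_j$, and then apply Lemma 2(b).

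## VI. Lower Bound

This section constructs plants with an equilibrium that the output determines but that evaluations are unlikely to locate. Write $\langle v\rangle$ for the mean of the absolute values of the entries of $v$.

### A. Measurement Matrices

The proof below uses the bounded differences inequality [18] in the following form. Suppose that a function of $\ell$ independent variables changes by at most $2/\ell$ when any one of them changes. Then it falls at least $s$ below its mean with probability at most $\exp(-\ell s^2/2)$.

**Lemma 3.** For each $\lambda\in[1,2)$, there are constants $c,M_0>0$ and $1/2\le\beta<\beta'<1$, with $\lambda\beta<\beta'$, for which the following holds. For infinitely many $m$, there exist a matrix $B\in\mathbb R^{r\times m}$ with $r\le M_0m$ and $\|B\|\le1$, a matrix $H$ with $\|H\|\le M_0$, and a random vector $w\in\{-1,1\}^m$ such that:

1. $Hw$ is the same for every realization of $w$;
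2. $\langle Bz\rangle\le\beta\|z\|+2\|Hz\|$ for all $z\in\mathbb R^m$;
3. $\mathbb P(\langle v-Bw\rangle\le\beta')\le\exp(-cm)$ for all $v\in\mathbb R^r$.

If $\lambda<10/9$, then $H$ can be a single row.

*Proof.* *General case.* Take $\beta=1/2$, any $\beta'\in(\lambda/2,1)$, and an integer $k$ with $k^{-1/2}\le(1-\beta')/2$. Let $m=\ell2^k$ and $B=I$. Split the coordinates into $\ell$ blocks, each indexed by $\omega\in\{-1,1\}^k$. In a block, let $W_i$ be the vector with entries $W_i(\omega)=\omega_i$. These are the words of the long code [19].

Choose the blocks of $w$ independently and uniformly from $W_1,\dots,W_k$. Define
$$V=\Big\{\sum_i\zeta_iW_i:\ \sum_i\zeta_i=0\Big\},$$
and let $H$ project each block orthogonally onto $V^\perp$. Then $\|H\|\le2^{k/2}$. Property 1 holds because $W_i-W_j\in V$.

Observe that $\|\sum_i\zeta_iW_i\|=\sum_i|\zeta_i|$. A unit vector of $V$ is therefore a convex combination of the vectors $(W_i-W_j)/2$, $i\ne j$, with weights $4\zeta_i^+\zeta_j^-$. Each of these vectors has mean absolute value $1/2$, so $\langle z\rangle\le\|z\|/2$ on $V$. Applying this to each block of $z-Hz$ gives
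$$\langle z\rangle\le\tfrac12\|z-Hz\|+\|Hz\|\le\tfrac12\|z\|+\tfrac32\|Hz\|,$$
which proves property 2.

A random sign with mean $\mu_0$ has expected distance at least $1-|\mu_0|$ from every real number. The entry of $w$ indexed by $\omega$ has mean $k^{-1}\sum_i\omega_i$. By the Cauchy–Schwarz inequality, the absolute value of this mean averages to at most $k^{-1/2}$ over $\omega$. Hence
$$\mathbb E\langle v-w\rangle\ge1-k^{-1/2}\ge(1+\beta')/2 .$$
Bounded differences over the $\ell$ blocks gives property 3.

*One row.* Choose $\beta'\in(\lambda/2,5/9)$ and $\nu>0$ so that $\beta=(1+\nu)/2$ satisfies $\lambda\beta<\beta'$. For a sufficiently large fixed even $D$ and all large $m$, there is a simple $D$-regular graph on $m$ vertices whose second adjacency eigenvalue is at most $\nu D$ [20]. Take $m$ divisible by 3. Let $Bz$ list the values $(z_i+z_j)/2$ over the edges, and let $Hz=m^{-1}\sum_iz_i$.

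If $\|z\|=1$, then $|z_i+z_j|\le1+z_iz_j$. Averaging over the edges and using the eigenvalue bound gives
$$\langle Bz\rangle\le\tfrac12\big(1+(Hz)^2+\nu\big)\le\beta+\tfrac12|Hz| .$$
Property 2 follows by homogeneity.

First let the entries of $w$ be independent, with $\mathbb P(w_i=1)=2/3$. Each entry of $Bw$ takes the values $1,0,-1$ with probabilities $4/9,4/9,1/9$. Its median is zero, so $\mathbb E\langle v-Bw\rangle\ge5/9$ for every $v$. Bounded differences gives
$$\mathbb P(\langle v-Bw\rangle\le\beta')\le\exp\big(-m(5/9-\beta')^2/2\big).$$
Now condition on $Hw=1/3$. This is the most likely value of $Hw$, so it has probability at least $1/(m+1)$. The conditioned vector satisfies property 1 and, for large $m$, property 3. ∎

### B. Systems with a Hidden Equilibrium

**Theorem 2.** Fix $\lambda\in[1,2)$. There are positive constants $M,\Gamma,\alpha,c,\rho$, depending only on $\lambda$, with the following property. For infinitely many $n$, there is a finite family of smooth systems (1) with $p=1$ and $g=0$, each with a specified initial state and a parameter $\theta\in\{-1,1\}$, such that:

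1. The systems share a constant regressor $Y\ne0$, the matrix $C$, constant bounds $K_1,K_2$, and the output signal. Assumption 1 holds, and the bounds have margin $\lambda$ with constants $\Gamma,\alpha$.
2. For every possibly randomized estimator that makes at most $Q$ evaluations, some system of the family has
$$\mathbb P(|\hat\theta-\theta|<1)\le\tfrac12+Q\exp(-cn).\tag{10}$$
This holds even if evaluations are allowed anywhere in $\mathbb R^d$ and each returns $F$ on the whole ball of radius $\rho$ about the chosen point.
3. If $\lambda<10/9$, then $q=2$.

*Proof.* Take the objects of Lemma 3. Choose $\gamma$ with $1/\beta'<\gamma<1/(\lambda\beta)$, and put $\rho=(\beta'-1/\gamma)/3$. Let $\phi$ be the convolution of
$$v\mapsto\min\big\{1,\max\{0,\,1-\gamma(\langle v\rangle-\rho)\}\big\}$$
with a smooth probability density supported in $\{\|v\|\le\rho\}$. Then $0\le\phi\le1$ and
$$\phi(0)=1,\qquad\Big|\frac{\partial\phi}{\partial v_k}\Big|\le\frac\gamma r,\qquad\phi(v)=0\ \text{ if }\ \langle v\rangle\ge\beta'-\rho.\tag{11}$$

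Let $w_0$ be a fair sign independent of $w$. For $x=(x_1,x_2,x_3)\in\mathbb R^m\times\mathbb R^r\times\mathbb R$, consider
$$\begin{aligned}
\dot x_1&=-x_1+w\,\phi(x_2-Bw),\\
\dot x_2&=-x_2+Bx_1,\\
\dot x_3&=-x_3+\theta-w_0\,\phi(x_2-Bw),\qquad y=(Hx_1,\,x_3).
\end{aligned}\tag{12}$$
Take $\theta=w_0$ and $x(0)=(w,Bw,0)$. This is an equilibrium in $\mathcal X$, and its output $(Hw,0)$ is the same for all $(w,w_0)$.

Let $A$ be the matrix of the linear terms of (12), including the column for $\theta$. Let $\Delta$ have entries $\gamma/r$ where the rows of $x_1$ and $x_3$ meet the columns of $x_2$, and zeros elsewhere. By (11), Assumption 1 holds with $K_1=A-\Delta$, $K_2=A+\Delta$, and $M=\max\{5,2+\gamma,M_0\}$.

*Margin.* Let $e=(e_1,e_2,e_3,e_\theta)$ satisfy (3). Property 2 of Lemma 3 gives, almost everywhere,
$$\begin{aligned}
\tfrac{d}{dt}\|e_1\|&\le-\|e_1\|+\lambda\gamma\langle e_2\rangle+\eta,\\
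\tfrac{d}{dt}\langle e_2\rangle&\le-\langle e_2\rangle+\beta\|e_1\|+3\eta,\\
\tfrac{d}{dt}\|e_2\|&\le-\|e_2\|+\|e_1\|+\eta,\\
\tfrac{d}{dt}|e_\theta-e_3|&\le-|e_\theta-e_3|+\lambda\gamma\langle e_2\rangle+2\eta .
\end{aligned}$$
The $4\times4$ coefficient matrix has nonnegative off-diagonal entries and does not depend on $m$. Its eigenvalues are $-1\pm\sqrt{\lambda\gamma\beta}$ and $-1$ (twice), all negative. The comparison principle and $|e_3|\le\eta$ yield (4), with constants depending only on $\lambda$.

*Evaluations.* Fix the random choices of the estimator. Run it for at most $Q$ evaluations with the common output signal, answering from the model (12) with $\phi$ replaced by zero. The evaluation points of this reference run, and its estimate if it returns one, do not depend on $(w,w_0)$.

Let $v$ be the $x_2$ component of one of these points. By (11), the true and reference models agree on the ball of radius $\rho$ about that point unless $\langle v-Bw\rangle\le\beta'$. By property 3 of Lemma 3, all answers agree with probability at least $1-Q\exp(-cm)$. On that event, the true run coincides with the reference run.

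The reference estimate is at distance less than 1 from $w_0$ with probability at most $1/2$. Averaging over the random choices and using $n\le(M_0+2)m$ proves (10) for some $(w,w_0)$, after $c$ is decreased. Statement 3 follows from the one-row case of Lemma 3. ∎

### C. Results and Discussion

The estimate $\hat\theta=0$ has error 1 on every system of the family. Improving on it with probability $2/3$ takes at least $\exp(cn)/6$ evaluations, although the constant regressor makes every history stack with a positive integration window full rank. By Remark 2, the order $\exp(\Theta(n))$ is exact.

Theorem 2 also applies to continuous-time observers whose design uses only the data in Definition 2. The scheme of [1] consults the model along four curves, namely $\hat x$ and the three injected arguments $\hat x+l_i(y-C\hat x)$. An observer that uses $k$ curves of total length $\Lambda$ can be reproduced with at most $k+2\Lambda/\rho$ ball evaluations, by making a new one whenever a curve has advanced by $\rho/2$. To succeed on (12), it therefore needs exponentially many curves or exponentially long ones, whatever its gains and update law.

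The obstruction is present without parameters as well. For $\lambda<10/9$, deleting $x_3$ and $\theta$ leaves a single-output system. An estimate with $\|\hat x-x\|<1$ must satisfy $\operatorname{sign}\hat x_1=w$. Applying property 3 of Lemma 3 once more, with $v=B\operatorname{sign}\hat x_1$ from the reference run, bounds the success probability by $(Q+1)\exp(-cn)$.

These examples do not contradict the theorems of [1], which assume a feasible LMI and conclude ultimate boundedness. They limit how far that hypothesis can be weakened if accurate estimates are wanted. Any condition on $(K_1,K_2,C)$ that guarantees accurate estimation with polynomially many evaluations must reject some bounds with margin arbitrarily close to two.

## VII. Conclusion

For estimators that know element-wise Jacobian bounds and otherwise access the model by evaluation, margin two separates polynomial from exponential worst-case evaluation counts. The lower bound holds for smooth autonomous plants with one parameter. The upper bound holds for every output matrix and every plant that satisfies Assumption 1 with margin at least two.

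Two questions remain open. With only two outputs, the results place the threshold between $10/9$ and $2$. It is also not determined here whether any fixed margin permits polynomial running time in addition to polynomially many evaluations.
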